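# Distributional regression with the CRPS when the dispersion is unbounded or vanishing: exact orders of the minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax results for the Continuous Ranked Probability Score (CRPS) treat the dispersion of the response as bounded by a fixed constant. We determine how the risk depends on the dispersion. Around any Hölder continuous family of non-degenerate conditional distributions with finite CRPS, we find the minimax risk up to constant factors. No moment is assumed, the design is arbitrary, and the optimal predictor needs no information on either. Three consequences follow. Under a moment condition of order $\alpha$, the classical rate $n^{-2h/(2h+d)}$ holds if and only if $\alpha\ge\max(1,\frac12+\frac hd)$, and we give the rate for every $\alpha$. For nearly deterministic responses, the risk changes form at the Hölder exponent $h=1/2$. For Generalized Pareto responses, we obtain exact rates for shape parameters in $(0,2)$, which includes infinite means.

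## 1. Introduction

The uncertainty of a weather forecast varies greatly with the situation. Precipitation may be almost certainly zero on one day and heavy-tailed on the next. Statistical postprocessing has to learn both cases from the same archive, and the result is usually judged by the CRPS (Matheson and Winkler, 1976; Gneiting and Raftery, 2007). How far this score can discriminate between tails has been studied by Brehmer and Strokorb (2019) and Taillardat et al. (2023). Here we study how tails affect the speed at which a good forecast can be learned.

Pic et al. (2023) showed that the minimax excess CRPS has order $n^{-2h/(2h+d)}$ when the conditional distribution is an $h$-Hölder function of $d$ covariates and its dispersion is uniformly bounded by a constant $M$. Later work has widened the models and the scores while keeping a tail assumption. Dombry and Zaoui (2024) treat model fitting and aggregation under sub-Gaussian or moment conditions. Madrid Padilla et al. (2025) bound the CRPS under structural constraints for compactly supported responses. Kunkel et al. (2026) cover higher smoothness and multivariate scores, assuming conditional second moments and a design density bounded above and below.

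The bound $M$ can look like a formality. Remark 1 in the arXiv version of Pic et al. (2023) states that it follows from Hölder continuity and integrability. This implication is false (Section 3.6), so we ask what the minimax risk is when the bound is removed, weakened to a moment condition, or made small. We know of no earlier answer. Ours replaces the dispersion by a function of the local sample size, which is finite whenever the CRPS is finite and which does inherit Hölder continuity.

Several ingredients come from other problems. Design-dependent rates in point regression appear in Gaïffas (2009) and Schmidt-Hieber and Zamolodtchikov (2024). Dang et al. (2023) describe the difficulty of estimating a single mean, distribution by distribution, through a trimmed variance and a trimming bias. Comparing estimates across bandwidths is Lepski's idea (Lepski et al., 1997), although here the bias bound is known and the noise level is not. Clipped updates are used in robust optimization by Karimireddy et al. (2021). The lower bounds follow Assouad's method (Tsybakov, 2009).

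Section 2 sets up the framework and defines the predictor. Section 3 states the general result and its three consequences, and Section 4 discusses them. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Distributional regression framework

Let $(X,Y)\sim P$ take values in $\mathbb R^d\times\mathbb R$, and let $F_x^*$ be the distribution function of $Y$ given $X=x$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. A predictor $\hat F_n$ is built from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Its excess risk, and the minimax risk on a class $\mathcal D$, are
$$
\mathcal R(\hat F_n,P)=\mathbb E\|\hat F_{n,X}-F_X^*\|^2,\qquad \mathcal R_n(\mathcal D)=\inf_{\hat F_n}\sup_{P\in\mathcal D}\mathcal R(\hat F_n,P).
$$
The excess risk is the integral over $z$ of the excess Brier score for the event $\{Y\le z\}$. For integrable $Y$, it equals the expected CRPS of $\hat F_n$ minus that of $F^*$. It remains well defined when both expectations are infinite.

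For $h\in(0,1]$ and $C,M>0$, the class $\mathcal D^{(h,C,M)}$ of Pic et al. (2023) is defined by three conditions, where $x,x'$ range over $[0,1]^d$:

- i) $X\in[0,1]^d$ almost surely;
- ii) $\int F_x^*(1-F_x^*)\,\mathrm dz\le M$;
- iii) $\|F_x^*-F_{x'}^*\|\le C|x-x'|^h$.

### 2.2. The CRPS and the dispersion profile

For a distribution function $F$, set $u_F=\min(F,1-F)$ and $\operatorname{med}F=\inf\{z:F(z)\ge1/2\}$. The score $\mathrm{CRPS}(F,y)=\|F-\mathbf 1_{[y,\infty)}\|^2$ equals $\|u_F\|^2$ at $y=\operatorname{med}F$. It is therefore finite exactly on the set $\mathcal M=\{F:\|u_F\|<\infty\}$.

**Definition 1.** The *dispersion profile* of $F\in\mathcal M$ is
$$
V_F(k)=\int_{\mathbb R}\frac{u_F(z)^2}{1+k\,u_F(z)}\,\mathrm dz,\qquad k\ge0 .
$$

Think of $k$ as a sample size. Where $ku_F$ is large, the integrand is of the order of the variance of an empirical frequency. Where $ku_F$ is small, it is the squared error of forecasting probability $0$ or $1$.

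The function $V_F$ is continuous, non-increasing and tends to $0$. Both $kV_F(k)$ and $(1+k)V_F(k)$ are non-decreasing. Their common limit is $\int u_F$, which is within a factor $2$ of the dispersion in condition ii) and may be infinite. The map $g_k(u)=u/\sqrt{1+ku}$ is $1$-Lipschitz and $V_F(k)=\|g_k(u_F)\|^2$, so
$$
\big|V_F(k)^{1/2}-V_G(k)^{1/2}\big|\le\|F-G\|. \tag{1}
$$

**Definition 2.** Let $\mathcal H^{(h,C)}$ be the class of distributions satisfying i) and iii), with every $F^*_x$ in $\mathcal M$. For $P\in\mathcal H^{(h,C)}$, write $V_x=V_{F_x^*}$ and $n_x(r)=nP_X(B(x,r))$, and set
$$
\varepsilon_n(x)=\inf_{r\ge0}\max\big\{Cr^h,\ V_x(n_x(r))^{1/2}\big\},\qquad \mathcal E_n(P)=\mathbb E\,\varepsilon_n(X)^2 .
$$

The first entry of the maximum increases in $r$. The second is non-increasing and right-continuous. Hence, for every $r\ge0$ and with $s(x)=(\varepsilon_n(x)/C)^{1/h}$,
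$$
\varepsilon_n(x)^2\ge\min\{C^2r^{2h},V_x(n_x(r))\},\qquad V_x\big(n_x(s(x))\big)\le\varepsilon_n(x)^2. \tag{2}
$$
Using the radius $s(x)+|x-x'|$ at $x'$, together with (1), gives
$$
|\varepsilon_n(x)-\varepsilon_n(x')|\le C|x-x'|^h. \tag{3}
$$

### 2.3. A clipped kernel predictor

The $k$-nearest neighbor and kernel predictors can have infinite risk on $\mathcal H^{(h,C)}$. If $Y$ is independent of $X$ and not integrable, their integrated variance is at least $n^{-1}\int F^*(1-F^*)=\infty$. We therefore winsorize the kernel predictor and pass from large to small bandwidths in steps of limited length.

Let $n\ge12$, fix $x\in[0,1]^d$, and let $U$ be uniform on $[1,2]$ and independent of the data. For $j\ge0$, define
$$
r_j=U\sqrt d\,2^{-j/h},\qquad \beta_j=C(2r_j)^h=2^{-j}\beta_0,
$$
$$
a_{ij}=\min\{1,(2-|X_i-x|/r_j)_+\},\qquad w_{ij}=a_{ij}^2,\qquad W_j=\sum_{i=1}^n w_{ij}.
$$
Then $W_0=n$ and $W_j$ is non-increasing. When $W_j\ge12$, let $\tilde F_j(z)=W_j^{-1}\sum_iw_{ij}\mathbf 1_{Y_i\le z}$ and
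$$
T_j(z)=\begin{cases}0&\text{if }\tilde F_j(z)<6/W_j,\\ 1&\text{if }\tilde F_j(z)\ge1-6/W_j,\\ \tilde F_j(z)&\text{otherwise.}\end{cases} \tag{4}
$$
Start from $G_0=T_0$. For $j\ge1$, put $G_j=G_{j-1}$ if $W_j<12$, and otherwise
$$
G_j=G_{j-1}+\min\Big\{1,\frac{40\beta_j}{\|T_j-G_{j-1}\|}\Big\}(T_j-G_{j-1}).
$$
Each $G_j$ is a distribution on $\{Y_1,\dots,Y_n\}$, and the step lengths are summable. The *clipped kernel predictor* is $\hat F_{n,x}=\lim_jG_j$. Its only parameters are $h$ and $C$. By convexity, averaging over $U$ removes the randomization without increasing the risk.

## 3. Main results

### 3.1. Optimal minimax rate around a distribution

To measure the difficulty of a single distribution, we take the minimax risk over distributions with the same design and comparable tails.

**Definition 3.** For $P\in\mathcal H^{(h,C)}$, let $\mathcal N(P)$ be the set of $Q\in\mathcal H^{(h,2C)}$ with $Q_X=P_X$ whose conditional law at each $x$ has a density with values in $[\frac12,\frac32]$ with respect to that of $P$.

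Let $v_P=\min_xV_x(0)$. By (1) the minimum is attained, so $v_P>0$ unless some $F_x^*$ is a point mass. Throughout, $c_d$ denotes positive constants that depend only on $d$.

**Theorem 1.** *For every $P\in\mathcal H^{(h,C)}$ and $n\ge12$,*
$$
c_d^{-1}\,\mathcal E_n(P)\le\mathcal R_n(\mathcal N(P))\le c_d\big(\mathcal E_n(P)+C^2n^{-\min(1,2h/d)}\big).
$$
*If $v_P>0$, the right-hand side can be replaced by $c_d(1+C^2/v_P)\,\mathcal E_n(P)$. In that case $\mathcal E_n(P)$ is the optimal minimax rate of convergence on $\mathcal N(P)$.*

The lower bound applies to a forecaster who is told $P$, while the upper bound is achieved knowing only $h$ and $C$. By dominated convergence, $\mathcal E_n(P)\to0$ for every $P\in\mathcal H^{(h,C)}$.

The proof has two parts. Section 3.2 bounds the risk of the clipped kernel predictor, and Section 3.3 gives the lower bound.

### 3.2. Upper bound for the clipped kernel predictor

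Let $\rho$ be the distance from $X$ to its twelfth nearest neighbor among $X_1,\dots,X_n$.

**Proposition 1.** *For $P\in\mathcal H^{(h,C)}$ and $n\ge12$, the clipped kernel predictor satisfies*
$$
\mathcal R(\hat F_n,P)\le c_d\big(\mathcal E_n(P)+C^2\,\mathbb E\rho^{2h}\big).
$$
*Moreover $\mathbb E\rho^{2h}\le c_dn^{-\min(1,2h/d)}$, and $C^2\,\mathbb E\rho^{2h}\le(1+24dC^2/v_P)\,\mathcal E_n(P)$ if $v_P>0$.*

For $Q\in\mathcal N(P)$, the dispersion profiles are at most $9/4$ times those of $P$. Thus $\mathcal E_n(Q)$, computed with the constant $2C$, is at most $4\mathcal E_n(P)$. The law of $\rho$ is the same under $P$ and $Q$. Running the predictor with $2C$ therefore gives both upper bounds of Theorem 1.

### 3.3. Lower minimax bound

**Proposition 2.** *For $P\in\mathcal H^{(h,C)}$ and $n\ge1$, we have $\mathcal R_n(\mathcal N(P))\ge c_d^{-1}\mathcal E_n(P)$.*

The proof distorts the probability scale, replacing $F_x^*$ by $F_x^*+\Phi_x\circ F_x^*$. Each region of the covariate space and each dyadic range of tail probabilities is perturbed separately. This completes the proof of Theorem 1.

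### 3.4. Optimal minimax rate under a moment condition

**Definition 4.** For $\alpha>0$, let $\mathcal D_\alpha^{(h,C,M)}$ be the class of $P\in\mathcal H^{(h,C)}$ such that $\mathbb E|Y-\operatorname{med}F_X^*|^\alpha\le M^\alpha$.

For $\alpha=1$ this is, up to a factor $2$, condition ii) averaged over $X$, that is, a bound on the Bayes risk.

**Theorem 2.** *Let $\alpha>1/2$ and $\gamma=2-1/\alpha$. As $n\to\infty$,*
$$
\mathcal R_n\big(\mathcal D_\alpha^{(h,C,M)}\big)\asymp n^{-\kappa},\qquad \kappa=\min\Big\{\frac{2h}{2h+d},\ \frac{2h\gamma}{2h+d\gamma},\ \frac\gamma2\Big\}.
$$
*The clipped kernel predictor attains this rate for all $\alpha$ and $M$ at once. For $\alpha\le1/2$, the minimax risk does not tend to $0$.*

The second exponent comes from tails that are heavy everywhere. The third comes from a rare situation with a much heavier tail than the others. No logarithm appears at the transitions.

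The classical rate holds exactly when $\alpha\ge\max(1,\frac12+\frac hd)$. For $d=h=1$, a bound on the Bayes risk gives only $n^{-1/2}$, and the rate $n^{-2/3}$ requires a moment of order $3/2$.

**Remark 1.** Distributional and point regression differ here. Let $d=h=1$, let $X=1$ with probability $\pi=n^{-\alpha/(\alpha+1)}$, and let $X=0$ otherwise. Let the noise $e$ vanish at $0$ and be centered Gaussian with variance $n\pi$ at $1$. Then $\mathbb E(e^2)^\alpha$ is bounded, and the regression functions $0$ and $x$ give samples at Kullback–Leibler divergence $1/2$. The minimax squared error is thus at least of order $\pi$. The rate $n^{-2/3}$ therefore requires two moments of the squared error, against $3/2$ moments of the absolute error for the CRPS.

### 3.5. Small dispersion

We return to the original class and track all its parameters. Let $\nu=(C^2/M)^{d/(2h)}$. At this sample size, the variation allowed between neighboring observations is comparable to the dispersion.

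**Theorem 3.** *For all $n\ge1$, $h\in(0,1]$ and $C,M>0$, up to factors depending only on $d$,*
$$
\mathcal R_n\big(\mathcal D^{(h,C,M)}\big)\asymp
\begin{cases}
C^{\frac{2d}{2h+d}}(M/n)^{\frac{2h}{2h+d}}+M/n&\text{if }n\ge\nu,\\[2pt]
C^2\,n^{-2h/d}&\text{if }n<\nu,\ h\le1/2,\\[2pt]
C^{1/h}M^{1-1/(2h)}\,n^{-1/d}&\text{if }n<\nu,\ h>1/2.
\end{cases}
$$

The first line shows that the powers of $C$ and $M$ in the $k$-NN bound of Pic et al. (2023) for $d\ge2$ are sharp for large $n$. The third line reflects the geometry of the CRPS. The squared distance between two point masses is linear in their separation, so a concentrated distribution can only move slowly in $x$ when $h>1/2$. As $M\to0$, the minimax risk vanishes if and only if $h>1/2$.

### 3.6. Generalized Pareto distributions

Let $X$ be uniform on $[0,1]^d$ and let $1-F_x^*(z)=(1+\xi(x)z/\sigma(x))^{-1/\xi(x)}$ for $z\ge0$. Assume that $\xi$ and $\sigma$ are $h$-Hölder on $[0,1]^d$, with values in $(0,2)$ and $(0,\infty)$ respectively. Put $\kappa(\xi)=2h(2-\xi)/(2h+d(2-\xi))$.

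**Corollary 1.** *Such a distribution belongs to $\mathcal H^{(h,C)}$ for some $C$. If $\xi$ is constant, then*
$$
\mathcal R_n(\mathcal N(P))\asymp
\begin{cases}
n^{-2h/(2h+d)}&\text{if }\xi<1,\\
(\log n/n)^{2h/(2h+d)}&\text{if }\xi=1,\\
n^{-\kappa(\xi)}&\text{if }\xi>1.
\end{cases}
$$
*If $\xi$ is affine, depends on exactly $q$ coordinates and has maximum $\bar\xi>1$, then $\mathcal R_n(\mathcal N(P))\asymp n^{-\kappa(\bar\xi)}(\log n)^{-q}$.*

**Remark 2.** Take $d=2$, $\sigma=1$ and $\xi(x)=1-(x_1+x_2)/4$. Conditions i) and iii) hold, and $Y$ is integrable because $\mathbb E[Y\mid X=x]=4/(x_1+x_2)$. Yet $\int F_x^*(1-F_x^*)=1/((2-\xi(x))(1-\xi(x)))$ tends to infinity as $x\to0$, so condition ii) fails for every $M$.

## 4. Conclusion and Discussion

The difficulty of distributional regression under the CRPS is governed by the dispersion profile at the local sample size. A uniform dispersion bound is the special case $V_x(k)\le2M/k$. Outside that case, the rate can be set by heavy tails, by rare situations or by the geometry of concentrated distributions.

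Some questions remain. Like the predictors of Pic et al. (2023), ours needs $h$ and $C$, and its numerical constants were chosen for the proofs. We have not treated adaptation to $(h,C)$ or smoothness $h>1$. When some conditional law is a point mass, the two bounds in Theorem 1 may differ by the nearest neighbor term. Finally, $\mathcal N(P)$ allows departures from an exact Pareto tail, and it would be useful to know how much extreme value extrapolation gains under stronger assumptions.

## Appendix A. Proof of Proposition 1

In this appendix, $c$ denotes numerical constants. We begin with a single bandwidth.

**Lemma 1.** *Let $Y_i\sim F_i\in\mathcal M$ be independent, and let $w_i\in(0,1]$ have sum $W\ge12$. Suppose that $\|F_i-F\|\le\beta$ for all $i$. Define $T$ as in (4) and set $\Delta=(\|T-F\|-12\beta)_+$. Then*
$$
(\mathbb E\Delta^4)^{1/2}\le\frac cW\sum_iw_iV_{F_i}(W).
$$

*Proof.* Let $\bar F=W^{-1}\sum w_iF_i$, $u=u_{\bar F}$ and $v=W^{-1}\sum w_iu_{F_i}$. The map $p\mapsto\min(p,1-p)$ is concave and $1$-Lipschitz, so $0\le u-v\le W^{-1}\sum w_i|F_i-\bar F|$. Hence
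$$
\|u-v\|^2\le W^{-1}\sum w_i\|F_i-\bar F\|^2\le W^{-1}\sum w_i\|F_i-F\|^2\le\beta^2 .
$$
We claim that for each $z$ there is a random variable $R(z)\ge0$ with
$$
|T-\bar F|\le11(u-v)+R,\qquad(\mathbb ER^4)^{1/2}\le c\,\frac{v^2}{1+Wv}. \tag{5}
$$

If $Wv\ge1$, take $R=|\tilde F-\bar F|+6/W$. Independence gives $\mathbb E(\tilde F-\bar F)^4\le W^{-4}(3(Wv)^2+Wv)$. Thus $\mathbb ER^4\le cv^2/W^2$, which yields (5).

Suppose now that $Wv<1$. The variables $I_i=|\mathbf 1_{Y_i\le z}-\mathbf 1_{F_i(z)\ge1/2}|$ are Bernoulli with means $u_{F_i}(z)$. With $Z=\sum w_iI_i$, we have $|\tilde F-\bar F|\le Z/W+v$. There are three cases.

- If $Z\ge4$, then $|T-\bar F|\le(Z+7)/W\le3Z/W$.
- If $Z<4$ and $u>1/W$, then $|T-\bar F|\le11/W\le11u$.
- If $Z<4$ and $u\le1/W$, then $|\tilde F-\bar F|<5/W$. So $T$ is the element of $\{0,1\}$ nearest to $\bar F$, and $|T-\bar F|=u$.

We may therefore take $R=11v+3(Z/W)\mathbf 1_{Z\ge4}$. Since $w_iI_i\le1$, on the event $\{Z\ge4\}$ we have
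$$
Z^4\le11\,Z(Z-1)(Z-2)(Z-3)\le11\sum_{i_1,\dots,i_4\text{ distinct}}\ \prod_{l=1}^4w_{i_l}I_{i_l}.
$$
The last sum has expectation at most $(Wv)^4$. Thus $\mathbb ER^4\le cv^4$, and (5) holds again.

Since $\|\bar F-F\|\le\beta$, (5) gives $\Delta\le\|R\|$. By Minkowski's inequality, $(\mathbb E\|R\|^4)^{1/2}\le\int(\mathbb ER^4)^{1/2}\mathrm dz$. The lemma follows from (5) and the convexity of $v\mapsto v^2/(1+Wv)$. ∎

*Proof of Proposition 1.* Write $X_0=X$ and evaluate the predictor at $x=X_0$.

**Step 1: a pathwise bound.** When $W_j\ge12$, set $\Delta_j=(\|T_j-F_x^*\|-12\beta_j)_+$. Let $J$ be the first index with $W_j<12$ or $\Delta_j>\beta_j$. For $j<J$ we have $\|T_j-F_x^*\|\le13\beta_j$. Hence $\|T_j-T_{j-1}\|\le39\beta_j$ for $1\le j<J$, and by induction $G_j=T_j$ for all $j<J$.

If $J=\infty$, the error $\|\hat F_{n,x}-F_x^*\|$ is zero. If $1\le J<\infty$, it is at most $13\beta_{J-1}+40\sum_{j\ge J}\beta_j=106\beta_J$. If $J=0$, it is at most $\Delta_0+52\beta_0\le53\Delta_0$. Also, $W_J<12$ implies $r_J<\rho$. Therefore
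$$
\|\hat F_{n,x}-F_x^*\|^2\le c\Big(C^2\rho^{2h}+\Delta_0^2+\sum_{j\ge1}\beta_j^2\,\mathbf 1_{W_j\ge12,\ \Delta_j>\beta_j}\Big). \tag{6}
$$
Lemma 1 applies conditionally on $U$ and the covariates. It gives $\mathbb E\Delta_0^2\le c\,\mathbb EV_X(n)\le c\,\mathcal E_n(P)$, because $n_x(r)\le n$.

**Step 2: the probability of a large error at level $j$.** Let $q_{ij}=\min\{1,V_{X_i}(W_j)/\beta_j^2\}$. On $\{W_j\ge12\}$,
$$
\mathbb P(\Delta_j>\beta_j\mid U,X_0,\dots,X_n)\le\frac c{W_j}\sum_{i=1}^nw_{ij}q_{ij}^2. \tag{7}
$$
To see this, consider the indices with $w_{ij}>0$. If all of them satisfy $V_{X_i}(W_j)\le9\beta_j^2$, then (7) follows from Lemma 1 and the inequalities of Markov and Jensen. Otherwise (1) shows that $q_{ij}=1$ for all of them, and (7) is trivial.

**Step 3: comparison with the ideal window at $X_i$.** For $0\le i\le n$, let $s_i=s(X_i)$ and
$$
N_i=\#\{0\le l\le n:\ l\ne i,\ |X_l-X_i|\le s_i\},\qquad \eta_i^2=C^2s_i^{2h}+V_{X_i}(N_i).
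$$
A binomial variable $N$ with mean $m$ satisfies $\mathbb E(1+N)^{-1}\le\min(1,1/m)\le2/(1+m)$. The monotonicity properties of the profile give $V_x(N)\le V_x(m)\big(1+\frac{1+m}{1+N}\big)$. With (2), it follows that
$$
\mathbb E\eta_0^2\le4\,\mathcal E_n(P). \tag{8}
$$

Let $\bar r_j$ and $\bar\beta_j$ be the values of $r_j$ and $\beta_j$ at $U=1$, so that $\bar\beta_j\le\beta_j\le2\bar\beta_j$. We claim that, for $i\ge1$,
$$
w_{ij}q_{ij}\le\tau_{ij}:=16\,\eta_i^2/\bar\beta_j^2. \tag{9}
$$
We may assume $a_{ij}>0$. If $a_{ij}<2s_i/r_j$, then $w_{ij}\le a_{ij}^{2h}\le(2s_i/r_j)^{2h}\le16C^2s_i^{2h}/\beta_j^2$. Otherwise, every training point in $B(X_i,s_i)$ has weight at least $w_{ij}/4$. There are at least $N_i$ such points, counting $X_i$ itself. Then $W_j\ge w_{ij}N_i/4$, and so $w_{ij}V_{X_i}(W_j)\le4V_{X_i}(N_i)$. This proves (9).

**Step 4: averaging.** For $0<t<1$, the event $\{0<a_{ij}\le t\}$ confines $U$ to an interval whose endpoints have ratio $2/(2-t)$. Given the covariates, its probability is at most $2t$.

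By (9), $w_{ij}q_{ij}^2\le\min\{1,\tau_{ij},\tau_{ij}^2/w_{ij}\}$ when $w_{ij}>0$, and $\tau_{ij}$ does not depend on $U$. Splitting according to whether $w_{ij}\le\tau_{ij}^{1/2}$ gives
$$
\mathbb E_U[w_{ij}q_{ij}^2]\le3\min\{1,\tau_{ij}^{5/4}\}\,\mathbf 1_{|X_i-X_0|\le4\bar r_j}.
$$
Set $\ell_j(\eta)=\min\{\bar\beta_j^2,\eta^{5/2}\bar\beta_j^{-1/2}\}$. Let $K_{ij}$ be the number of points among $X_0,\dots,X_n$ that lie in $B(X_i,\bar r_j)$. If $W_j\ge12$, then $W_j\ge K_{0j}/2$. By (7), the $j$-th term of the sum in (6) has expectation at most
$$
c\,\mathbb E\sum_{i=1}^n\frac{\mathbf 1_{|X_i-X_0|\le4\bar r_j}}{K_{0j}}\,\ell_j(\eta_i)
=c\,\mathbb E\Big[\ell_j(\eta_0)\sum_{i=1}^n\frac{\mathbf 1_{|X_i-X_0|\le4\bar r_j}}{K_{ij}}\Big]\le c_d\,\mathbb E\ell_j(\eta_0).
$$
The equality exchanges $X_0$ and $X_i$, as in Stone (1977). For the inequality, cover $B(X_0,4\bar r_j)$ by $c_d$ sets of diameter at most $\bar r_j$. Each set contributes at most $1$ to the sum.

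Since $\bar\beta_j=2^{-j}\bar\beta_0$, we have $\sum_j\ell_j(\eta)\le c\eta^2$. Together with (6) and (8), this proves the risk bound.

**Step 5: the nearest neighbor term.** We use a standard volume argument (Biau and Devroye, 2015). Let $\rho_i$ be the distance from $X_i$ to its twelfth nearest neighbor among the other $n$ points. No point belongs to $13$ of the open balls with centers $X_i$ and radii $\rho_i/2$. Otherwise, the center of the largest of them would have $12$ neighbors at distance less than $\rho_i$. Hence $\sum_i\rho_i^d\le c_d$. Exchangeability and Jensen's inequality give
$$
\mathbb E\rho^a\le c_d\,n^{-a/d},\qquad0<a\le d. \tag{10}
$$
This gives the first bound on $\mathbb E\rho^{2h}$ when $2h\le d$. If $2h>d$, then $d=1$ and $\rho^{2h}\le\rho$.

For the second bound, let $m=n_x(s(x))$. Given $X=x$,
$$
\mathbb P(\rho>s(x))=\mathbb P(N_0<12)\le\frac{24}{1+m}\le\frac{24\,V_x(m)}{V_x(0)}\le\frac{24\,\varepsilon_n(x)^2}{v_P}.
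$$
Finally, $C^2\rho^{2h}\le\varepsilon_n(x)^2+dC^2\mathbf 1_{\rho>s(x)}$. ∎

## Appendix B. Proof of Proposition 2

We first locate disjoint regions that carry a fixed fraction of $\mathcal E_n(P)$. For a cube $A\subset\mathbb R^d$ of side $t_A$, set
$$
A^*=\{x\in[0,1]^d:\operatorname{dist}(x,A)<t_A\},\qquad b_A=2C(2\sqrt d\,t_A)^h .
$$

**Lemma 2.** *For $P\in\mathcal H^{(h,C)}$, there are a finite family $\mathcal A$ of cubes of positive $P_X$-measure and numbers $k_A\ge nP_X(A^*)$ such that the sets $A^*$ are disjoint and*
$$
\tfrac12b_A\le V_x(k_A)^{1/2}\le\tfrac32b_A\quad(x\in A^*),\qquad \mathcal E_n(P)\le c_d\sum_{A\in\mathcal A}P_X(A)\,b_A^2 .
$$

*Proof.* For $l\in\mathbb Z$, partition $\mathbb R^d$ into a grid of half-open cubes with $b_A=2^l$. Keep the cubes of positive measure that contain a point $x_A\in[0,1]^d$ with $2^l\le\varepsilon_n(x_A)<2^{l+1}$. Summing over all kept cubes at all levels, $\mathcal E_n(P)\le4\sum P_X(A)b_A^2$.

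We have $A^*\subset B(x_A,r)$ with $Cr^h=b_A/2$. By (3), $b_A/2\le\varepsilon_n<5b_A/2$ on $A^*$. Classify the cubes by the residues modulo $3$ of $l$ and of their $d$ grid coordinates. Within a class, the sets $A^*$ are disjoint. One of the $3^{d+1}$ classes has a finite subfamily that satisfies the second conclusion.

Since $Cr^h<b_A\le\varepsilon_n(x_A)$, the definition of $\varepsilon_n$ gives $V_{x_A}(nP_X(A^*))\ge V_{x_A}(n_{x_A}(r))\ge b_A^2$. Choose $k_A\ge nP_X(A^*)$ with $V_{x_A}(k_A)=b_A^2$, and apply (1). ∎

*Proof of Proposition 2.*

**The perturbations.** For $i\in\mathbb Z$, let $u_i=2^{-|i|-1}$. Put $p_i=u_i$ for $i\le0$ and $p_i=1-u_i$ for $i>0$. Let $\Lambda_i$ be the piecewise linear hat function on $[0,1]$ with support $[p_{i-1},p_{i+1}]$ and value $1$ at $p_i$. Define $\phi_{A,i}=g_{k_A}(u_i)\Lambda_i$. Then
$$
|\phi_{A,i}'|\le2,\qquad\int_0^1(\phi_{A,i}')^2\le\frac{4u_i}{1+k_Au_i}\le\frac4{k_A}. \tag{11}
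$$
On the support of $\Lambda_i$, the number $u=\min(p,1-p)$ lies in $[u_i/2,2u_i]$. The hats sum to $1$ on $(0,1)$, and at most two are nonzero at any point. Hence
$$
\sum_i\phi_{A,i}(p)\le2g_{k_A}(u),\qquad\sum_i\phi_{A,i}(p)^2\ge\tfrac18g_{k_A}(u)^2. \tag{12}
$$

Let $\chi_A(x)=(1-\operatorname{dist}(x,A)/t_A)_+$, let $\theta=1/(30\sqrt d)$, and set
$$
D_{A,i}(x,z)=\theta\,\chi_A(x)\,\phi_{A,i}(F_x^*(z)).
$$
Write $\|\cdot\|_P$ for the norm of $L^2(P_X\otimes\mathrm dz)$. By (12) and Lemma 2, $\sum_{A,i}\|D_{A,i}\|_P^2\ge(\theta^2/32)\sum_AP_X(A)b_A^2$. We can therefore restrict $i$ to a finite set of integers of the same parity so that
$$
\sum_{A,i}\|D_{A,i}\|_P^2\ge c_d^{-1}\mathcal E_n(P). \tag{13}
$$
The remaining functions $D_{A,i}$ are nonzero on disjoint sets, so they are orthogonal.

For signs $\omega=(\omega_{A,i})$, put $\Phi_A=\sum_i\omega_{A,i}\phi_{A,i}$ and $\Psi_x(p)=p+\theta\sum_A\chi_A(x)\Phi_A(p)$. By (11), $\Psi_x$ is a distribution function on $[0,1]$ whose density has values in $[\frac12,\frac32]$. Let $Q_\omega$ have design $P_X$ and conditional distribution functions
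$$
\Psi_x\circ F_x^*=F_x^*+\sum_{A,i}\omega_{A,i}D_{A,i}(x,\cdot).
$$

**Membership in $\mathcal N(P)$.** The density condition follows from the bounds on $\Psi_x'$. For the Hölder condition, take $x\in A^*$ and $x'\in[0,1]^d$. We have $\|\Phi_A\circ F_x^*\|\le3b_A$ by (12), the function $\Phi_A$ is $2$-Lipschitz, and $|\chi_A(x)-\chi_A(x')|\le(|x-x'|/t_A)^h$. Thus
$$
\|\chi_A(x)\,\Phi_A\circ F_x^*-\chi_A(x')\,\Phi_A\circ F_{x'}^*\|\le(3b_At_A^{-h}+2C)|x-x'|^h\le14\sqrt d\,C|x-x'|^h .
$$
At most two cubes contribute for a given pair $x,x'$, and $28\sqrt d\,\theta\le1$. So iii) holds with the constant $2C$.

**Testing.** Under $Q_\omega$, the response can be generated by applying the quantile function of $F_X^*$ to a variable with distribution function $\Psi_X$. This transformation does not depend on $\omega$, so it cannot increase divergences. Suppose that $\omega$ and $\omega'$ differ only at $(A,i)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (11),
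$$
\mathrm{KL}(Q_\omega^n,Q_{\omega'}^n)\le nP_X(A^*)\cdot8\theta^2\cdot\frac4{k_A}\le32\theta^2 .
$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

Take any predictor with finite risk. Let $\hat\omega_{A,i}$ be the coefficient of $D_{A,i}$ in the orthogonal projection of $\hat F_n-F^*$, ignoring any $D_{A,i}$ of norm zero. By Bessel's inequality, the loss under $Q_\omega$ is at least $\sum_{A,i}(\hat\omega_{A,i}-\omega_{A,i})^2\|D_{A,i}\|_P^2$. For uniformly random $\omega$, each sign is misidentified with probability at least $1/4$. The average risk is therefore at least a quarter of the sum in (13). ∎

## Appendix C. Proof of Theorem 2

Here $c$ may depend on $h,d,C,M,\alpha$, but not on $n$ or $P$.

**Upper bound.** Let $S_x$ be the survival function of $|Y-\operatorname{med}F_x^*|$ given $X=x$, and let $\mu(x)$ be its moment of order $\alpha$. Markov's inequality gives $S_x(z)\le\min(1,\mu(x)z^{-\alpha})$. Since $\alpha>1/2$, it follows that $V_x(0)\le c\mu(x)^{1/\alpha}$. Some $x$ has $\mu(x)\le M^\alpha$, so (1) yields
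$$
\sup_xV_x(0)\le c. \tag{14}
$$
With $\gamma'=\max(\gamma,1)$, we claim that
$$
V_x(k)^{\gamma'}\le c\,\mu(x)^{1/\alpha}k^{-\gamma}. \tag{15}
$$
We may assume $0<\mu(x)<\infty$. If $\alpha\le1$, then $\gamma\le1$, and
$$
\min(S_x^2,S_x/k)\le k^{-\gamma}S_x^{1/\alpha}\le k^{-\gamma}\mu(x)^{1/\alpha-1}z^{\alpha-1}S_x .
$$
Integrating over $z>0$ gives (15). If $\alpha>1$, split $\int u_{F_x^*}$ at distance $z_0=\mu(x)^{2/(2\alpha-1)}$ from the median. By the Cauchy–Schwarz inequality and (14),
$$
kV_x(k)\le\int u_{F_x^*}\le(2z_0V_x(0))^{1/2}+\mu(x)z_0^{1-\alpha}\le c\,\mu(x)^{1/(2\alpha-1)}.
$$
This is (15), because $2\alpha-1=\alpha\gamma$.

Take the cubes of Lemma 2, and write $\pi_A=P_X(A)$ and $\mu_A=\int_A\mu\,\mathrm dP_X$. By (14), their sides are at most $c$. The sets $A^*$ are disjoint and have volume at least $c_d^{-1}\min(1,t_A)^d$. So the three sums $\sum\pi_A$, $\sum\mu_A$ and $\sum t_A^d$ are at most $c$.

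Apply (15) with $k=n\pi_A\le k_A$ at a point of $A\cap[0,1]^d$ where $\mu\le\mu_A/\pi_A$. Since $\gamma+1/\alpha=2$, we obtain
$$
\pi_A\,b_A^{\gamma'}\le c\,\mu_A^{1/(2\alpha)}\,n^{-\gamma/2}.
$$
Let $\lambda=\min\{1,4h/(d\gamma+2h\gamma')\}$, so that $\lambda\gamma/2=\kappa$. Then
$$
\pi_Ab_A^2=(\pi_Ab_A^{\gamma'})^\lambda\,\pi_A^{1-\lambda}\,b_A^{2-\lambda\gamma'}\le c\,n^{-\kappa}\,\mu_A^{\lambda/(2\alpha)}\,\pi_A^{1-\lambda}\,(t_A^d)^{(2-\lambda\gamma')h/d}.
$$
The last three exponents are nonnegative, and their sum is $1+2h/d-\lambda(\gamma/2+\gamma'h/d)\ge1$. Hölder's inequality and Lemma 2 give $\mathcal E_n(P)\le cn^{-\kappa}$. Since $\kappa\le\min(1,2h/d)$, Proposition 1 gives the upper bound.

**Lower bound.** We apply Proposition 2 to distributions $P\in\mathcal H^{(h,C/2)}$ with $Y\in\{0,L\}$, $P(Y=L\mid X=x)\le1/4$ and $\mathbb EY^\alpha=M^\alpha/2$. All conditional medians are then zero throughout $\mathcal N(P)$, so $\mathcal N(P)\subset\mathcal D_\alpha^{(h,C,M)}$. A conditional probability $p\le1/4$ gives the profile $Lp^2/(1+kp)$.

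First let $X$ be uniform and independent of $Y$, so that $L=M(2p)^{-1/\alpha}$ and $n_x(r)\le n(2r)^d$. We use (2) with two choices.

- With $p=1/4$ and $r=n^{-1/(2h+d)}$, we get $\mathcal E_n(P)\ge c^{-1}n^{-2h/(2h+d)}$.
- With $r=n^{-\gamma/(2h+d\gamma)}$ and $p=1/(4nr^d)$, we have $Lp^2\asymp p^\gamma\asymp r^{2h}$. Hence $\mathcal E_n(P)\ge c^{-1}n^{-2h\gamma/(2h+d\gamma)}$.

Next take $L=M(n/2)^{1/\alpha}$, $p=C/(2\sqrt L)$ and $\pi=1/(np)\asymp n^{-\gamma/2}$. For large $n$, both $p$ and $\pi$ are at most $1/4$. Let $X=e_1=(1,0,\dots,0)$ with probability $\pi$ and $X=0$ otherwise, and let $P(Y=L\mid X=x)=px_1$. This distribution meets the requirements above. Moreover $V_{e_1}(n\pi)=C^2/8$, so (2) with $r=1/2$ gives $\mathcal E_n(P)\ge c^{-1}\pi$.

Finally, let $\alpha\le1/2$. Compare $Y=0$ with a response that is independent of $X$, equals $Mp^{-1/\alpha}$ with probability $p=1/(4n)$, and is zero otherwise. Both belong to the class. Their squared distance is $Mp^{2-1/\alpha}\ge M$, while the samples are at total variation distance at most $1/4$. The minimax risk is thus bounded away from zero. ∎

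## Appendix D. Proof of Theorem 3

Let $r_*=\nu^{-1/d}$, so that $C^2r_*^{2h}=M$, and let $h'=\min(2h,1)$. The claimed order is $M(\nu/n)^{2h/(2h+d)}+M/n$ for $n\ge\nu$, and $M(\nu/n)^{h'/d}$ for $n<\nu$.

**An improved modulus of continuity.** On $\mathcal D^{(h,C,M)}$, for every $a\in[h',2h]$,
$$
\|F_x^*-F_{x'}^*\|^2\le40M\,(|x-x'|/r_*)^a. \tag{16}
$$
For $|x-x'|\le r_*$, this follows from iii).

For larger distances, note that $u_F^2\le F(1-F)$. Each $F_x^*$ is therefore within $\sqrt M$ of the point mass at its median. The squared distance between point masses at $y$ and $y'$ is $|y-y'|$. So the medians at two points at most $r_*$ apart differ by at most $9M$.

Now let $r=|x-x'|\ge r_*$ and divide the segment $[x,x']$ into at most $2r/r_*$ pieces of length at most $r_*$. The medians at $x$ and $x'$ differ by at most $18Mr/r_*$. Hence $\|F_x^*-F_{x'}^*\|^2\le(2+\sqrt{18})^2Mr/r_*\le40Mr/r_*$. Combined with iii), this proves (16).

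**Upper bound.** Let $\rho_1$ be the distance from $X$ to its nearest neighbor. The proof of (10) applies to $\rho_1$ for all $n\ge1$. Predict with the empirical distribution of the responses whose covariates lie in $B(X,\max(r,\rho_1))$.

By iii) and (16), the conditional squared bias is at most $C^2r^{2h}+40M(\rho_1/r_*)^a$. By ii), the conditional variance is at most $M/\max(1,N)$, where $N$ counts the covariates in $B(X,r)$. Partitioning the cube into at most $c_d(1+r^{-d})$ sets of diameter at most $r$ gives $\mathbb E[1/\max(1,N)]\le c_d(1+r^{-d})/n$. For $a\le d$, the risk is therefore at most
$$
C^2r^{2h}+c_dM(\nu/n)^{a/d}+M\min\{1,c_d(1+r^{-d})/n\}.
$$
If $n<\nu$, take $r=0$ and $a=h'$. If $n\ge\nu$, take $r=r_*(\nu/n)^{1/(2h+d)}$ and $a=\min(2h,d)$, and note that $a/d\ge2h/(2h+d)$.

**Lower bound for $n\ge\nu$.** Let $X$ be uniform, and let $Y$ be independent of $X$ and uniform on $\{0,4M\}$. Regard this distribution as an element $P$ of $\mathcal H^{(h,C/2)}$. Then $\mathcal N(P)\subset\mathcal D^{(h,C,M)}$ and $V_x(k)=M/(1+k/2)$.

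Inequality (2) with $r=r_*(\nu/n)^{1/(2h+d)}$ gives $\varepsilon_n(x)^2\ge c_d^{-1}M(\nu/n)^{2h/(2h+d)}$. Also $\varepsilon_n(x)^2\ge V_x(n)\ge M/(2n)$. Proposition 2 concludes.

**Lower bound for $n<\nu$.** Let $F^{(s)}$ be the uniform distribution function on $[s,s+M]$. Its dispersion is $M/6$. With $\delta=|s-s'|$, the function $|F^{(s)}-F^{(s')}|$ has integral $\delta$, is at most $\min(1,\delta/M)$, and vanishes outside an interval of length $\delta+M$. Hence
$$
\frac{\delta^2}{\delta+M}\le\|F^{(s)}-F^{(s')}\|^2\le\min(\delta,\delta^2/M). \tag{17}
$$

Split $[0,1]^d$ into $K^d$ equal cubes, with $K=\lceil(2n)^{1/d}\rceil\le4n^{1/d}$, and let $X$ be uniform on their centers. Select each cube independently with probability $1/2$, and let $O$ be the union of the interiors of the selected cubes. Put
$$
F_x^*=F^{(f(x))},\qquad f(x)=M\big(\operatorname{dist}(x,\mathbb R^d\setminus O)/r_*\big)^{h'}.
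$$
Then $|f(x)-f(x')|\le M(|x-x'|/r_*)^{h'}$. Since $h\le h'\le2h$, the upper bound in (17) gives iii).

At a center, $f$ equals either $0$ or $\delta=M(2Kr_*)^{-h'}$, and $\delta\ge M(\nu/n)^{h'/d}/8\ge M/8$. By (17), the two possible laws are at squared distance at least $\delta/9$. With probability at least $1/2$, the cube of the test point contains no training point. Its selection is then independent of the data, and any predictor has conditional expected loss at least $\delta/36$. The minimax risk is therefore at least $\delta/72$. ∎

## Appendix E. Proof of Corollary 1

The parameters range over a compact rectangle in $(0,2)\times(0,\infty)$ whose largest shape is $\bar\xi=\max\xi$. On this rectangle, the survival function and its derivatives in $\xi$ and $\sigma$ are bounded by a multiple of $(1+z)^{-1/\bar\xi}\log(2+z)$. This function is square integrable, so $P\in\mathcal H^{(h,C)}$ for some $C$. Since $v_P>0$, Theorem 1 reduces the proof to evaluating $\mathcal E_n(P)$.

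The substitution $p=1-F_x^*(z)$ gives
$$
V_x(k)=\sigma(x)\int_0^1\frac{\min(p,1-p)^2}{1+k\min(p,1-p)}\,p^{-1-\xi(x)}\,\mathrm dp .
$$
Split the integral at $p=1/k$. For $k\ge2$, it has order $1/k$, $(\log k)/k$ or $k^{\xi(x)-2}$, according as $\xi(x)$ is less than, equal to or greater than $1$. The last estimate is uniform on compact subsets of $(1,2)$. Since $n_x(r)\asymp n\min(1,r^d)$, balancing the two terms in $\varepsilon_n$ gives the three rates for constant shape.

In the affine case, let $\xi'=(1+\bar\xi)/2$. The integrand increases with $\xi$, so the region $\{\xi\le\xi'\}$ contributes $O(n^{-\kappa(\xi')})$, which is negligible. Elsewhere, $\varepsilon_n(x)^2\asymp n^{-\kappa(\xi(x))}$ uniformly in $x$, and $\kappa(\xi(x))-\kappa(\bar\xi)$ lies between two positive multiples of $\bar\xi-\xi(x)$. Integrating over each of the $q$ coordinates on which $\xi$ depends produces a factor of order $1/\log n$. ∎
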